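\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}

\title{Limits of Collective Gaussian Process Learning with\\ Unknown Projection Matrices in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective learning of Gaussian processes (GPs) lets agents in different domains help one another by modeling their targets as one latent GP composed with private $d\times d$ projection matrices. The guarantees of the COOL-GP framework bound the error in computing a fused model. This paper determines how much any fusion method can improve prediction when the matrices are independent draws from the Gaussian prior, the noise level is fixed and $d$ is large. First, for every input distribution, a one-way message of $o(d^3)$ bits or inducing outputs gives a vanishing average gain over a long data stream. So do $o(d^3)$ raw observations of other agents. The order $d^3$ is sharp. Second, for every distribution of inputs within a bounded number of length scales, the optimal post-fusion error is an eigenvalue tail of an explicit kernel. This holds up to any fixed additive error and constant factors in the sample and message sizes. In the same sense, an agent with $d^a$ observations, $a>1$, that receives a message of size $d^b$ gains only on the polynomial degrees $j$ with $\max\{a,a/(a-1)\}<j\le b$. Explicit examples attain this window. Our matching estimators are not computationally efficient.
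\end{abstract}

\section{Introduction}
\label{intro}
Decentralized \emph{Gaussian process} (GP) methods allow a group of agents to learn from each other by exchanging summaries of their data \cite{Ouyang18,Hoang19,Llorente25}. The COOL-GP framework of Hoang, Hoang, Low and How \cite{Hoang19} extends this idea to agents whose domains have different correlation structures. Building on \cite{Titsias13}, it writes the target of agent $i$ as $u(W_ix)$, with a common standardized GP $u$ and a private projection matrix $W_i$. Agents fuse their beliefs about the values of $u$ on a vocabulary of $m$ inducing inputs. The analysis in \cite{Hoang19} shows that enough Monte Carlo samples bring the computed fused representation close to the exact one. Its experiments find the largest benefit for agents with little data.

One could try to improve this framework with more samples, exact inference, a larger vocabulary or another fusion rule. To our knowledge, existing theory does not say how much such changes can achieve, for three reasons. (a) Bounds and approximations for multi-task GP learning curves \cite{Chai09,Ashton12} assume jointly Gaussian tasks with known correlations, and lower bounds on the number of inducing inputs \cite{Burt20} assume a known kernel. Here the correlations depend on $d^2$ unknown parameters per agent. (b) Guarantees for multi-task representation learning \cite{Baxter00,Maurer16,Tripuraneni20} mostly concern a shared input map followed by private predictors. Here the input map is private, and an agent must learn it before the shared function is of use. (c) The closest results on learning a large input map concern neural networks with Gaussian inputs. They include a reduction to a linear model, predicted in \cite{Cui23} and proved in \cite{Camilli23} for sample sizes well below $d^2$, and a transition at order $d^2$ samples obtained by the replica method \cite{Barbier25}. They treat neither arbitrary input distributions nor partial knowledge of the outer function.

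This paper gives matching lower and upper bounds for the model of \cite{Hoang19} in high dimensions. We introduce a single measure of message size that covers bits, inducing outputs and raw data (Section~\ref{message}). We then define a \emph{private kernel}, which describes what an agent must still learn by itself after the best possible fusion (Section~\ref{fusion}). Section~\ref{analysis} proves that one-way messages of size $o(d^3)$ are useless on average over a long stream, for any input distribution. For bounded inputs, it also proves that the spectrum of the private kernel determines the optimal error, up to a fixed additive error and constant factors in the resources. Section~\ref{examples} evaluates this spectrum in examples. For instance, with inputs uniform on a sphere of fixed radius, an agent with $d^a$ observations, $1<a<2$, gains nothing asymptotically even if it is given the whole function $u$. For $a>2$ the same information drives its error to zero.

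\section{Background and Notation}
\label{background}
Let $u$ be a centered GP on $\R^d$, $d\ge3$, with kernel $k(z,z')=\exp(-|z-z'|^2/2)$. We represent it by a sequence $g=(g_\alpha)$ of independent standard normal coefficients indexed by multi-indices:
\begin{equation}
u(z)=e^{-|z|^2/2}\sum_\alpha g_\alpha\frac{z^\alpha}{\sqrt{\alpha!}} .
\label{eq:u}
\end{equation}
We follow one agent and call the others its peers. Its target is $f(x)=u(Wx)$, where $W\in\R^{d\times d}$ has independent $\mathcal N(0,1/d)$ entries. This is the prior of \cite{Hoang19} with unit signal variance and inputs rescaled by $\sqrt d$. Since $\E|Wx|^2=|x|^2$, the norm $|x|$ is measured in length scales.

The agent observes $\D_n=\{(x_i,y_i)\}_{i\le n}$ with $x_i\sim\mu$ and $y_i=f(x_i)+\sigma\xi_i$, where $\sigma>0$ and $\xi_i\sim\mathcal N(0,1)$. The variables $g$, $W$, $x_i$, $\xi_i$ are independent. Information is measured in nats. Since $\E f(x)^2=1$, the capacity of the Gaussian channel gives
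\begin{equation}
I(f;\D_n)\le\gamma n,\qquad \gamma\triangleq\tfrac12\log(1+\sigma^{-2}).
\label{eq:capacity}
\end{equation}

For a random function $F$, let $\mn F^2\triangleq\E\|F\|_{L^2(\mu)}^2$. The \emph{post-fusion error} of an agent that receives a message $M$ is the Bayes error
\[
\Err(n;M)\triangleq\mn{f-\E[f\mid\D_n,M]}^2 .
\]
No predictor based on $(\D_n,M)$ has smaller mean squared error. The \emph{pre-fusion error} $\Err(n)$ is the same quantity without a message.

We identify a kernel with its integral operator on $L^2(\mu)$ and write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. Finally, $\pi_t$ is the Poisson law with mean $t$, so that $\pi_t(j)=e^{-t}t^j/j!$.

\section{Message Representation}
\label{message}
A \emph{message} is a random element $M$ of a standard Borel space such that $(g,M)$ is independent of the agent's matrix, inputs and noise. It is one-way in the sense that it is not tailored to the recipient. For a finite-dimensional subspace $L\subset\ell^2$, let $g_L$ be the coordinates of $g$ in an orthonormal basis of $L$. We say that $M$ has \emph{size at most $B$} if some deterministic $L$ satisfies
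\[
\dim L\le B\qquad\text{and}\qquad I(g;M\mid g_L)\le B .
\]
Thus $M$ may contain $B$ exact linear measurements of $u$ and $B$ further nats. We allow $B=\infty$, which includes $M=u$. The main cases are as follows.

(a) A string of $B$ bits has size at most $B$.

(b) The exact inducing outputs $u(Z)$ on a fixed vocabulary $Z$ of $m$ points have size at most $m$. So does any randomized function of $m$ linear measurements of $u$.

(c) Suppose that the peers hold $N$ observations in total, with noise level $\sigma$ and with inputs and matrices independent of $u$ and of the agent. Their data and matrices together have size at most $\gamma N$, by the argument for \eqref{eq:capacity}. Any protocol can be simulated from these data, so lower bounds for this case also cover interactive protocols.

\medskip\noindent
{\bf Remark 1.} A COOL-GP message consists of natural parameters $R_1\in\R^{m\times m}$ and $R_2\in\R^m$. Case (c) always applies to it. Case (a) applies to its encoding if the senders have not adapted to the recipient. Suppose further that the senders' hyperparameters are chosen independently of $u$ and of the noise, for example because they know their true matrices. Given their inputs, matrices and hyperparameters, $R_1$ is then constant, and $R_2$ consists of $m$ linear measurements of $u$ plus independent noise. Our lower bounds hold with $B=m$ under this conditioning, and hence also without it.

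\section{Ideal Model Fusion}
\label{fusion}
Two counts suggest what fusion can deliver. Learning $W$ along one input direction means learning $d$ numbers, so $n$ observations should reveal $W$ along about $n/d$ directions. The degree-$j$ part of $u$ has order $d^j$ coefficients, so a message of size $B$ should convey the degrees with $d^j\le B$.

To make this precise, let $\Sigma\triangleq\E_\mu[xx^\top]$. For real $n>0$, let $P$ project onto the leading $r=\min\{d,\lfloor n/d\rfloor\}$ eigenvectors of $\Sigma$, with ties broken in any fixed way. Define
\[
\kappa_j(x,x')\triangleq e^{-(|x|^2+|x'|^2)/2}\frac{\langle x,x'\rangle^j}{j!},\qquad
\kappa^P_j(x,x')\triangleq e^{-(|x|^2+|x'|^2)/2}\frac{\langle Px,Px'\rangle^j}{j!},
\]
with $0^0=1$. Then $k=\sum_{j\ge0}\kappa_j$ and $\tr\kappa_j=\E_\mu\pi_{|x|^2}(j)$. The \emph{private kernel} and its eigenvalue tail are
\begin{equation}
k_{n,B}\triangleq k-\sum_{j\ge0:\ d^j\le B}\kappa_j^P,\qquad
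\Lambda(n,B)\triangleq\sum_{i>n}\lambda_i(k_{n,B}).
\label{eq:Lambda}
\end{equation}
The kernel $\kappa_j-\kappa_j^P$ has the feature map $e^{-|x|^2/2}(x^{\otimes j}-(Px)^{\otimes j})/\sqrt{j!}$. Hence $k_{n,B}$ is positive semidefinite with trace at most one. For $B=0$, \eqref{eq:Lambda} is the classical eigenvalue tail of single-task GP regression \cite{Micchelli81}.

\section{Theoretical Analysis}
\label{analysis}
The lower bounds use two lemmas. The first removes the effect of a message by a small change to $u$. It adapts the coordinate-by-coordinate coupling of Talagrand \cite{Talagrand96}.

\begin{lemma}[Decoupling]
\label{lem:dec}
Let $M$ have size at most $B<\infty$, and let $L_0\subset\ell^2$ be a finite-dimensional subspace. On an extended probability space there is an i.i.d.\ standard normal sequence $g'$, independent of $(M,g_{L_0})$, such that $\E\|g-g'\|_{\ell^2}^2\le4B+2\dim L_0$. The triple $(g,g',M)$ is independent of the agent's matrix, inputs and noise.
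\end{lemma}
\noindent{\bf Proof.} See Appendix~\ref{app:dec}.

\medskip
The second lemma says that a random vector is hard to predict if two independent copies are nearly orthogonal with very high probability. It combines the standard two-replica formula for a posterior mean with the change of measure used in \cite{Russo16,Xu17}.

\begin{lemma}[Unpredictability]
\label{lem:rep}
Let $A,X,X'$ be independent, with $X'$ distributed as $X$, and let $F=F(A,X)$ be square integrable with values in a separable Hilbert space. For every observation $Y$ and every $t>0$,
\[
\E\big\|\E[F\mid A,Y]\big\|^2\le\frac1t\Big(I(X;Y\mid A)+\log\E\, e^{t\langle F(A,X),F(A,X')\rangle}\Big).
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix~\ref{app:rep}.

\medskip
Our first theorem needs no assumption on the input distribution.

\begin{theorem}[Cubic Barrier]
\label{thm:cubic}
For every distribution $\mu$ on $\R^d$, every $n\ge1$ and every message of size at most $B$,
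\[
\frac{I(M;\D_n)}n\le\iota\triangleq\frac{\log(1+n/\sigma^2)}{2n}+\frac1{\sigma^2}\Big(\frac{24B}{d^3}+\frac{52}d\Big),
\qquad
\frac1n\sum_{i=0}^{n-1}\big(\Err(i)-\Err(i;M)\big)\le10(1+\sigma^2)\sqrt\iota .
\]
\end{theorem}
\noindent{\bf Proof.} See Appendix~\ref{app:cubic}.

\medskip\noindent
{\bf Remark 2.} The quantity $I(M;\D_n)/n$ is the average gain in online log loss. For fixed $\sigma$, both gains vanish when $d,n\to\infty$ and $B=o(d^3)$. A message of size $O(d^2)$ can reveal the linear and quadratic parts of $u$ exactly. However, these parts are nearly deterministic up to a rotation, and the unknown $W$ absorbs that rotation.

\medskip
The next two theorems identify the optimal error for bounded inputs.

\begin{theorem}[Fusion Limit]
\label{thm:lower}
Fix $\rho,\sigma,\epsilon>0$, and let $C$ be sufficiently large in terms of these three numbers. Let $d\ge C$, $n\ge1$ and $B\in[0,\infty]$, and let $\mu$ be any distribution on $\{|x|^2\le\rho\}$. Then every message of size at most $B$ satisfies
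\[
\Err(n;M)\ge\Lambda(Cn,CB)-\epsilon .
\]
\end{theorem}
\noindent{\bf Proof.} See Appendices~\ref{app:decomp} and~\ref{app:lower}.

\begin{theorem}[Attainability]
\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:lower},
\[
\Err(n;M)\le\Lambda(n/C,B/C)+\epsilon
\]
holds for each of the following messages:
\begin{itemize}
\item[(a)] a suitable string of at most $B$ bits computed from $u$;
\item[(b)] the exact outputs $u(Z)$ on a suitable vocabulary of at most $B$ points;
\item[(c)] when $B=sn$, the data of $s-1$ peers, each with $n$ observations at inputs drawn from $\mu$ and with its own independent, unknown matrix drawn from the prior.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} See Appendices~\ref{app:decomp} and~\ref{app:upper}.

\medskip
In particular, for the network of $s$ agents in (c), the least error of any protocol lies between $\Lambda(Cn,C\gamma sn)-\epsilon$ and $\Lambda(n/C,sn/C)+\epsilon$. Comparing with $B=0$ bounds the benefit of fusion without computing a spectrum. For $a>1$ let $a^*\triangleq\max\{a,a/(a-1)\}$, and for $a\le1$ let $a^*\triangleq\infty$.

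\begin{corollary}[Fusion Window]
\label{cor:window}
For $\rho,\sigma,\epsilon>0$ there is an integer $C$ with the following property. Let $d\ge C$, $n\ge1$ and $a=\log_dn$, and let $\mu$ be any distribution on $\{|x|^2\le\rho\}$. Then every message of size at most $B$ satisfies
\[
\Err(Cn)-\Err(n;M)\le\epsilon+\sum_{j>a^*,\ d^j\le CB}\E_\mu\pi_{|x|^2}(j).
\]
\end{corollary}
\noindent{\bf Proof.} See Appendix~\ref{app:window}.

\medskip\noindent
{\bf Remark 3.} Outside this window, fusion is worth at most a constant factor in the agent's own sample size, up to $\epsilon$. The conjugate exponent $a/(a-1)$ arises as follows. For $1<a<2$, the agent can apply its knowledge of $u$ along only $d^{a-1}$ directions. A degree-$j$ polynomial in these directions has order $d^{j(a-1)}$ coefficients. If $j(a-1)\le a$, the agent could have learned it alone.

\section{Examples}
\label{examples}
This section shows that the limits above are attained. Let $\Err^*(n,B)$ be the infimum of $\Err(n;M)$ over messages of size at most $B$.

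\begin{corollary}[Spherical Inputs]
\label{cor:sphere}
Fix $\rho,\sigma,a>0$, $b\in(0,\infty]$ and $c\in(0,1]$, where neither $a/c$ nor $b$ is an integer. Let $\mu$ be uniform on the sphere $|x|^2=\rho$ in a subspace of dimension $\lceil d^c\rceil$. If $n=\Theta(d^a)$ and $d\to\infty$, then
\[
\Err(n)\to\sum_{j>a/c}\pi_\rho(j),\qquad
\Err^*(n,d^b)\to
\begin{cases}
\sum_{j>a/c}\pi_\rho(j),& a<1+c,\\[2pt]
\sum_{j>\max\{a/c,\,b\}}\pi_\rho(j),& a>1+c.
\end{cases}
\]
Moreover, for $c=1$ and $a=5/2$, some message of size $O(d^3)$ makes the average error reduction in Theorem~\ref{thm:cubic} at least $\pi_\rho(3)/4-o(1)$.
\end{corollary}
\noindent{\bf Proof.} See Appendix~\ref{app:sphere}.

\medskip
The pre-fusion limit is the polynomial staircase known for kernel regression \cite{Ghorbani21}. The post-fusion limit has three consequences.

(a) For isotropic inputs ($c=1$), the threshold exponent is $a=2$. Below it, even $M=u$ leaves the staircase unchanged. Above it, a network with $sn=d^b$ observations reaches the error that a single agent would reach with $sn$ observations of its own, by Theorem~\ref{thm:upper}(c).

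(b) The window of Corollary~\ref{cor:window} is attained whenever $a>1$ and $a^*,b$ are not integers. Taking $c$ slightly below $\min\{1,a-1\}$ gives the limiting gain $\sum_{a^*<j<b}\pi_\rho(j)$. The window is widest for $3/2<a<3$, where it starts at degree three.

(c) The order $d^3$ in Theorem~\ref{thm:cubic} cannot be increased.

\medskip\noindent
{\bf Remark 4.} These results do not conflict with the experiments of \cite{Hoang19}. Those use $d\le8$, where our constants give no information, and in the two real datasets all agents observe the same phenomenon. Our limits concern the cross-domain setting with independent matrices.

\section{Conclusion}
We have determined how far collective GP learning can be improved under its own prior in high dimensions. One-way messages need size of order $d^3$ to help on average. For bounded inputs, the optimal error is the eigenvalue tail of the private kernel, up to a fixed additive error and constant factors in the resources. To beat these limits, a method must use an informative prior on the projection matrices or, for the limit on message size, tailor its messages to the recipient. Our upper bounds use exhaustive search, and we leave open whether they can be attained in polynomial time.

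\begin{thebibliography}{99}
\bibitem{Ashton12} Ashton, S. R. F. and Sollich, P. (2012). Learning curves for multi-task Gaussian process regression. In \emph{Proc. NIPS}.
\bibitem{Atkinson12} Atkinson, K. and Han, W. (2012). \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer.
\bibitem{Barbier25} Barbier, J., Camilli, F., Nguyen, M.-T., Pastore, M., and Skerk, R. (2025). Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation. arXiv:2510.24616.
\bibitem{Baxter00} Baxter, J. (2000). A model of inductive bias learning. \emph{JAIR}, 12, 149--198.
\bibitem{BLM13} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{Burt20} Burt, D. R., Rasmussen, C. E., and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR}, 21.
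\bibitem{Camilli23} Camilli, F., Tieplova, D., and Barbier, J. (2023). Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635.
\bibitem{Chai09} Chai, K. M. A. (2009). Generalization errors and learning curves for regression with multi-task Gaussian processes. In \emph{Proc. NIPS}.
\bibitem{Cui23} Cui, H., Krzakala, F., and Zdeborov\'a, L. (2023). Bayes-optimal learning of deep random networks of extensive-width. In \emph{Proc. ICML}.
\bibitem{Davidson01} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.
\bibitem{Dumitriu02} Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43, 5830--5847.
\bibitem{Ghorbani21} Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 1029--1054.
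\bibitem{Hoang19} Hoang, T. N., Hoang, Q. M., Low, K. H., and How, J. (2019). Collective online learning of Gaussian processes in massive multi-agent systems. In \emph{Proc. AAAI}. arXiv:1805.09266.
\bibitem{Llorente25} Llorente, F., Waxman, D., and Djuri\'c, P. M. (2025). Decentralized online ensembles of Gaussian processes for multi-agent systems. arXiv:2502.05301.
\bibitem{Maurer16} Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. \emph{JMLR}, 17.
\bibitem{Micchelli81} Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press.
\bibitem{Ouyang18} Ouyang, R. and Low, K. H. (2018). Gaussian process decentralized data fusion meets transfer learning in large-scale distributed cooperative perception. In \emph{Proc. AAAI}.
\bibitem{Russo16} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In \emph{Proc. AISTATS}.
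\bibitem{Talagrand96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 587--600.
\bibitem{Titsias13} Titsias, M. K. and L\'azaro-Gredilla, M. (2013). Variational inference for Mahalanobis distance metrics in Gaussian process regression. In \emph{Proc. NIPS}.
\bibitem{Tripuraneni20} Tripuraneni, N., Jordan, M. I., and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. In \emph{Proc. NeurIPS}.
\bibitem{Trotter84} Trotter, H. F. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}. \emph{Adv. Math.}, 54, 67--82.
\bibitem{Xu17} Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Proc. NIPS}.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:dec}}
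\label{app:dec}
Let $\Phi$ be the standard normal distribution function. We use the one-dimensional inequality of \cite{Talagrand96}: if $\zeta$ has law $\nu$ and distribution function $F$, and $\KL(\nu\|\mathcal N(0,1))<\infty$, then $\zeta'=\Phi^{-1}(F(\zeta))$ is standard normal and $\E(\zeta-\zeta')^2\le2\KL(\nu\|\mathcal N(0,1))$.

Let $L$ be the subspace in the definition of size, and let $q=\dim(L+L_0)$. Choose an orthonormal basis of $\ell^2$ whose first $q$ vectors span $L+L_0$. The coordinates $\zeta_1,\zeta_2,\ldots$ of $g$ in this basis are independent standard normals. For $i>q$, let $\nu_i$ be the law of $\zeta_i$ given $(M,\zeta_{<i})$, with distribution function $F_i$. By the chain rule,
\[
\sum_{i>q}\E\,\KL(\nu_i\|\mathcal N(0,1))=\sum_{i>q}I(\zeta_i;M\mid\zeta_{<i})=I(g;M\mid g_{L+L_0})\le I(g;M\mid g_L)\le B .
\]
Set $\zeta_i'=\Phi^{-1}(F_i(\zeta_i))$ for $i>q$, and draw $\zeta_1',\ldots,\zeta_q'$ afresh. For $i>q$, the variable $\zeta_i'$ is standard normal and independent of $(M,\zeta_{<i})$, which determines $\zeta'_{q+1},\ldots,\zeta'_{i-1}$. Hence the $\zeta_i'$ are i.i.d.\ and independent of $(M,\zeta_{\le q})$. Let $g'$ have coordinates $\zeta'$ in the chosen basis. Then $\E\|g-g'\|^2\le2q+2B\le4B+2\dim L_0$. The construction uses only $(g,M)$ and fresh randomness, which gives the last claim. \qed

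\section{Proof of Lemma~\ref{lem:rep}}
\label{app:rep}
Draw $X''$ from the law of $X$ given $(A,Y)$, conditionally independently of $X$. Then
\[
\E\|\E[F\mid A,Y]\|^2=\E\langle F(A,X),F(A,X'')\rangle .
\]
The divergence of the law of $(A,X,X'')$ from that of $(A,X,X')$ is $I(X;X''\mid A)$. This is at most $I(X;Y\mid A)$ by data processing. Now apply the Donsker--Varadhan inequality $\E_{\nu}\varphi\le\KL(\nu\|\nu')+\log\E_{\nu'}e^\varphi$ to these two laws, with $\varphi$ equal to $t$ times the inner product. \qed

\section{Proof of Theorem~\ref{thm:cubic}}
\label{app:cubic}
Assume $B<\infty$. We construct a function close to $f$ that is independent of $M$ given the constant coefficient $g_0$. By \eqref{eq:u},
\[
u(z)=e^{-|z|^2/2}\big(g_0+\langle w,z\rangle+\tfrac12z^\top Az\big)+v(z).
\]
Here $w\sim\mathcal N(0,I)$. The symmetric matrix $A$ has independent entries, $\mathcal N(0,2)$ on the diagonal and $\mathcal N(0,1)$ above it. The process $v$ collects the degrees at least three, and its law is rotation invariant.

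\paragraph{Degrees at least three.}
Apply Lemma~\ref{lem:dec} with $L_0$ spanned by the coordinates of degree at most two, so that $2\dim L_0=(d+1)(d+2)\le3d^2$. Define $v'$ from $g'$ in the same way as $v$ from $g$.

Fix $t>0$ and work in $L^2$ of the uniform law on $\{|z|^2=t\}$. We use the Funk--Hecke formula \cite{Atkinson12}. For unit vectors $\theta,\theta'$, a kernel $\varphi(\langle\theta,\theta'\rangle)$ acts on the spherical harmonics of degree $\ell$ as the scalar $\E[\varphi(\theta_1)p_\ell(\theta_1)]$. Here $\theta$ is uniform and $p_\ell$ is the Gegenbauer polynomial with $p_\ell(1)=1$. In particular, $p_0=1$, $p_1(s)=s$ and $p_2(s)=(ds^2-1)/(d-1)$. The dimensions $N_\ell$ of the harmonic spaces increase with $\ell$, and
\[
N_0=1,\quad N_1=d,\quad N_2=\tfrac12(d+2)(d-1),\quad N_3=\tfrac16d(d-1)(d+4)\ge d^3/6 .
\]
Let $Q$ project onto the harmonics of degree at least three. The operator of $k$ on the sphere has trace one, so its eigenvalues on the range of $Q$ are at most $1/N_3$. This operator is $TT^*$, where $T$ maps a coefficient sequence in $\ell^2$ to the function \eqref{eq:u} on the sphere. Thus $\|QT\|^2\le6/d^3$, and
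\[
\E\|Q(v-v')\|^2\le6(4B+3d^2)/d^3 .
\]
The covariance of $v$ on the sphere is $\sum_{j\ge3}\pi_t(j)\langle\theta,\theta'\rangle^j$. The trace of $\langle\theta,\theta'\rangle^j$ on the harmonics of degree at most two is $\sum_{\ell\le2}N_\ell\E[\theta_1^jp_\ell(\theta_1)]$. For odd $j\ge3$ it equals $d\,\E\theta_1^{j+1}\le d\,\E\theta_1^4=3/(d+2)$. For even $j\ge4$ it equals
\[
\E\theta_1^j+\frac{d+2}2\big(d\,\E\theta_1^{j+2}-\E\theta_1^j\big)\le\frac{d(d+2)}2\E\theta_1^6=\frac{15}{2(d+4)} .
\]
Hence $\E\|(I-Q)v\|^2\le8/d$. The same holds for $v'$, so $\E\|(I-Q)(v-v')\|^2\le32/d$. For any $x$, the vector $Wx$ is independent of $(v,v')$ and is uniform on a sphere given its norm. Therefore
\begin{equation}
\E\big(v(Wx)-v'(Wx)\big)^2\le24B/d^3+50/d .
\label{eq:high}
\end{equation}

\paragraph{Degrees one and two.}
First rotate $w$ to $|w|e_1$, which preserves the law of $A$. Then apply Householder tridiagonalization, which fixes $e_1$. This gives an orthogonal matrix $O=O(w,A)$ such that $Ow=|w|e_1$ and $G=OAO^\top$ is tridiagonal. By \cite{Trotter84,Dumitriu02}, $G$ has independent entries, $\mathcal N(0,2)$ on the diagonal and $\chi_{d-1},\ldots,\chi_1$ above it. A $\chi$ variable has variance at most one. So $\operatorname{Var}|w|\le1$, and $\Delta=G-\E G$ satisfies $\E\|\Delta\|_\HS^2\le4d$ and $\E(\tr\Delta)^2=2d$.

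Let $z$ be independent of $(w,A)$ and uniform on $\{|z|^2=t\}$. Then $\E z_1^2=t/d$ and
\[
\E_z(z^\top\Delta z)^2=t^2\,\frac{(\tr\Delta)^2+2\|\Delta\|_\HS^2}{d(d+2)} .
\]
Linear and quadratic terms are orthogonal by parity, so
\begin{equation}
e^{-t}\,\E\Big((|w|-\E|w|)z_1+\tfrac12z^\top\Delta z\Big)^2\le e^{-t}\,\frac{t+\frac52t^2}d\le\frac2d .
\label{eq:low}
\end{equation}

\paragraph{The information bound.}
Put $\tilde W=OW$ and $\tilde v(z)=v'(O^\top z)$. Define $\tilde f(x)=\tilde u(\tilde Wx)$, where
\[
\tilde u(z)=e^{-|z|^2/2}\big(g_0+z_1\E|w|+\tfrac12z^\top(\E G)z\big)+\tilde v(z).
\]
By \eqref{eq:high} and \eqref{eq:low}, $\E(f(x)-\tilde f(x))^2\le48B/d^3+104/d$ for every $x$.

Given $(M,g_0,w,A)$, the matrix $O$ is fixed, while $v'$ and $W$ are independent and have their prior laws. By rotation invariance, the same is true of $\tilde v$ and $\tilde W$. Hence $\tilde f$ is independent of $M$ given $g_0$.

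Let $X$ and $y$ collect the $n$ inputs and responses, and let $\tilde y$ be the responses with $\tilde f$ in place of $f$. The conditional law $\mathrm p(\tilde y\mid M,X,g_0)$ does not depend on $M$. Therefore
\[
I(M;y\mid X,g_0)\le\E\,\KL\big(\mathrm p(y\mid M,X,g_0)\,\|\,\mathrm p(\tilde y\mid M,X,g_0)\big)\le\frac1{2\sigma^2}\sum_{i=1}^n\E\big(f(x_i)-\tilde f(x_i)\big)^2 .
\]
The second step is joint convexity of the divergence, applied to the two Gaussian mixtures. Revealing $W$ and all coefficients other than $g_0$ shows that $I(g_0;y\mid X)\le\frac12\log(1+n/\sigma^2)$. The first claim now follows from
\[
I(M;\D_n)=I(M;y\mid X)\le I(g_0;y\mid X)+I(M;y\mid X,g_0).
\]

\paragraph{The error bound.}
Let $\mathrm p$ and $\mathrm p'$ be the densities of $y_{i+1}$ given $(\D_i,x_{i+1},M)$ and given $(\D_i,x_{i+1})$. Put $\iota_i=\E\,\KL(\mathrm p\|\mathrm p')$, so that $\sum_{i<n}\iota_i=I(M;\D_n)$. The gain $\Err(i)-\Err(i;M)$ is the mean squared difference between the means of $\mathrm p$ and $\mathrm p'$.

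Let $V,V'$ be their second moments, and let $H^2=\int(\sqrt{\mathrm p}-\sqrt{\mathrm p'})^2\le\min\{2,\KL(\mathrm p\|\mathrm p')\}$. By Cauchy--Schwarz, the squared difference of the means is at most $2H^2(V+V')$. Since $y_{i+1}\sim\mathcal N(0,1+\sigma^2)$, both $V$ and $V'$ have second moment at most $3(1+\sigma^2)^2$. A second use of Cauchy--Schwarz gives
\[
\Err(i)-\Err(i;M)\le4\sqrt3\,(1+\sigma^2)\sqrt{\E H^4}\le4\sqrt6\,(1+\sigma^2)\sqrt{\iota_i}.
\]
Averaging over $i$ and using concavity of the square root proves the second claim. \qed

\section{Derivation of the Shared and Private Components}
\label{app:decomp}
This appendix sets up both Theorems~\ref{thm:lower} and~\ref{thm:upper}. Fix $\eta\in(0,1)$ and choose $J\ge1$ with $\sum_{j>J}\pi_\rho(j)\le\eta^2/2$. Throughout, $d$ is large in terms of $\rho$ and $\eta$. We identify $S\subseteq\{1,\ldots,d\}$ with its indicator multi-index, so that $z^S=\prod_{i\in S}z_i$. Define
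\[
f^\circ(x)=e^{-|x|^2/2}\sum_{|S|\le J}g_S(Wx)^S .
\]
With $t=|x|^2$, the coordinates of $Wx$ are independent $\mathcal N(0,t/d)$ variables. Gaussian integration gives
\[
\E f^\circ(x)^2=e^{-t}\sum_{j\le J}\binom dj\Big(\frac td\Big)^j,\qquad
\E f(x)f^\circ(x)=e^{-t/2}\Big(1+\frac td\Big)^{-d/2}\sum_{j\le J}\binom dj\Big(\frac t{d+t}\Big)^j .
\]
Both converge to $\sum_{j\le J}\pi_t(j)$ as $d\to\infty$, uniformly for $t\le\rho$. Since $\E f(x)^2=1$, we obtain, uniformly in $\mu$,
\begin{equation}
\mn{f-f^\circ}\le\eta .
\label{eq:approx}
\end{equation}

Now take parameters $(n',B')$. They will be $(Cn,CB)$ for the lower bound and $(n/C,B/C)$ for the upper bound. Let $P$, of rank $r$, be the projection in the definition of $k_{n',B'}$, and let $P^\perp=I-P$. Put $\Lambda=\Lambda(n',B')$ and $\J=\{j\le J:d^j\le B'\}$. Let $\Pi$ project $L^2(\mu)$ onto the orthogonal complement of the leading $\lfloor n'\rfloor$ eigenfunctions of $k_{n',B'}$. Since this kernel has trace at most one,
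\begin{equation}
\tr(\Pi k_{n',B'}\Pi)=\Lambda,\qquad\|\Pi k_{n',B'}\Pi\|\le1/n' .
\label{eq:Pi}
\end{equation}
For a $d\times d$ matrix $V$, define
\[
\psi_S^V(x)=e^{-|x|^2/2}\big((Vx)^S-\mathbf 1\{|S|\in\J\}(VPx)^S\big).
\]
Then $f^\circ=f_{\rm sh}+h$, where the shared and private components are
\[
f_{\rm sh}(x)=e^{-|x|^2/2}\sum_{|S|\in\J}g_S(WPx)^S,\qquad h=\sum_{|S|\le J}g_S\psi^W_S .
\]
We have $\E[(Wx)^S(Wx')^S]=(\langle x,x'\rangle/d)^{|S|}$. It follows that $\E[f_{\rm sh}(x)h(x')]=0$ for all $x,x'$, and that $h$ has covariance
\[
k_h=\sum_{j\le J}c_j\big(\kappa_j-\mathbf 1\{j\in\J\}\kappa_j^P\big),\qquad c_j=\frac{j!}{d^j}\binom dj\in[1-J^2/d,\,1].
\]
Thus $k_{n',B'}-k_h$ is positive semidefinite, with trace at most $\eta^2/2+J^2/d\le\eta$. Consequently
\begin{equation}
\Lambda-\eta\le\mn{\Pi h}^2\le\Lambda,\qquad\E\langle f^\circ,\Pi h\rangle=\mn{\Pi h}^2,\qquad\mn h\le1 .
\label{eq:private}
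\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Use Appendix~\ref{app:decomp} with $(n',B')=(Cn,CB)$. Let $\hat f=\E[f\mid\D_n,M]$, so that $\mn{\hat f}\le1$. By \eqref{eq:approx} and \eqref{eq:private},
\begin{equation}
\Err(n;M)\ge2\,\E\langle f-\hat f,\Pi h\rangle-\mn{\Pi h}^2\ge\Lambda-3\eta-2\,\mn{\E[\Pi h\mid\D_n,M]} .
\label{eq:reduce}
\end{equation}
We show that the last norm is at most $\eta$ for large $C$ and $d$. Taking $\eta\le\epsilon/5$ then proves the theorem.

We use three standard facts. Below, $\xi$ is a standard normal vector and $t>0$.
\begin{itemize}
\item[(G1)] $\Pr(\|W\|>2+t)\le e^{-dt^2/2}$ \cite{Davidson01}.
\item[(G2)] If $\varphi$ is $\ell$-Lipschitz, then $\log\E e^{t\varphi(\xi)}\le t\,\E\varphi(\xi)+t^2\ell^2/2$ \cite[Theorem 5.5]{BLM13}.
\item[(G3)] If $t\|Q\|\le1/4$, then $\log\E e^{t\xi^\top Q\xi}\le t\tr Q+2t^2\|Q\|_\HS^2$. To see this, symmetrize and diagonalize $Q$, and use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$.
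\end{itemize}

\paragraph{Step 1: operator bounds.}
Let $H_V$ map a coefficient vector $(\beta_S)_{|S|\le J}$ to $\Pi\sum_S\beta_S\psi^V_S$. Thus $\Pi h=H_Wg$, where $g$ is restricted to these coordinates. Let $T_j$ be the tensor of order $j$ with entry $\beta_S/\sqrt{j!}$ at every ordering of every $S$ of size $j$, and zeros elsewhere. Then $\sum_j\|T_j\|^2=|\beta|^2$ in the Euclidean norm, and
\[
\sum_S\beta_S\psi_S^V(x)=\sum_{j\le J}\Big\langle(V^\top)^{\otimes j}T_j,\ \frac{e^{-|x|^2/2}}{\sqrt{j!}}\big(x^{\otimes j}-\mathbf 1\{j\in\J\}(Px)^{\otimes j}\big)\Big\rangle .
\]
The second arguments are the features of $k_{n',B'}$ of degree at most $J$. So $H_V=\Pi\Psi U_V$, where $\Psi\Psi^*\preceq k_{n',B'}$ and $U_V\beta=((V^\top)^{\otimes j}T_j)_{j\le J}$. By \eqref{eq:Pi},
\begin{equation}
\|H_V\|_\HS\le\max\{1,\|V\|\}^J,\qquad\|H_V\|\le\max\{1,\|V\|\}^J/\sqrt{Cn}.
\label{eq:H}
\end{equation}

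Put $\omega=36^J$. Suppose that $\|V\|,\|V'\|\le6$ and $VP=V'P$. With $z=Vx$ and $z'=V'x$, telescoping the tensor power gives, for $j\ge1$,
\[
\sum_{|S|=j}(z^S-z'^S)^2\le\frac{\|z^{\otimes j}-z'^{\otimes j}\|^2}{j!}\le\frac{j\,(36|x|^2)^{j-1}}{(j-1)!}\,|z-z'|^2 .
\]
Multiply by $e^{-|x|^2}$, sum over $j\le J$ and integrate. This gives $\|H_V-H_{V'}\|_\HS^2\le J\omega\,\E_\mu|(V-V')x|^2$. Either $P^\perp=0$, or $\|P^\perp\Sigma P^\perp\|\le\rho/(r+1)\le\rho d/(Cn)$. Since $V-V'=(V-V')P^\perp$, in both cases
\begin{equation}
\|H_V-H_{V'}\|_\HS^2\le\frac{J\omega\rho\,d}{Cn}\,\|V-V'\|_\HS^2 .
\label{eq:Lip}
\end{equation}
Write $H_V=H_V^{(1)}+H_V^{(2)}$, where the first term keeps the coordinates with $|S|\in\J$ and the second keeps the others. Both terms satisfy \eqref{eq:H} and \eqref{eq:Lip}.

\paragraph{Step 2: truncation.}
Let $\clip$ truncate the singular values of a matrix at $3$. It is the Euclidean projection onto the convex set $\{\|V\|\le3\}$, so it is $1$-Lipschitz in $\|\cdot\|_\HS$. It also preserves row spaces. Define
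\[
\bar W=\clip(WP)+\clip(WP^\perp).
\]
Then $\|\bar W\|\le6$ and $\bar WP=\clip(WP)$, and $\bar W=W$ whenever $\|W\|\le3$. By \eqref{eq:H},
\begin{equation}
\big(\E\|H_W-H_{\bar W}\|_\HS^2\big)^{1/2}\le\delta_d\triangleq2\big(\E[(3+\|W\|)^{2J}\mathbf 1\{\|W\|>3\}]\big)^{1/2}.
\label{eq:delta}
\end{equation}
By (G1), $\delta_d\to0$ as $d\to\infty$. From now on, let $t=\sqrt C\,n$ and assume $C\ge16\omega^2$.

\paragraph{Step 3: degrees that the message can convey.}
We show that these degrees of the private component are unpredictable even given $u$ and $WP$. Apply Lemma~\ref{lem:rep} with
\[
A=(g,M,WP),\qquad X=WP^\perp,\qquad Y=\D_n,\qquad F_1=H^{(1)}_{\bar W}g .
\]
Here $X$ is independent of $A$, and $I(X;\D_n\mid A)\le I(f;\D_n)\le\gamma n$ by \eqref{eq:capacity}.

Let $W'$ be an independent copy of $W$, and put $\bar W'=\clip(WP)+\clip(W'P^\perp)$. The inner product in the lemma is $g^\top Qg$ with $Q=(H^{(1)}_{\bar W})^*H^{(1)}_{\bar W'}$. By \eqref{eq:H},
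\begin{equation}
\|Q\|\le\omega/(Cn),\qquad\|Q\|_\HS^2\le\omega^2/(Cn).
\label{eq:Q}
\end{equation}
So (G3) gives $\log\E_ge^{tg^\top Qg}\le t\tr Q+2\omega^2n$.

Next fix $W$, and view $\tr Q=\langle H^{(1)}_{\bar W},H^{(1)}_{\bar W'}\rangle_\HS$ as a function of the standard normal matrix $\sqrt d\,W'$. By \eqref{eq:H} and \eqref{eq:Lip}, its squared Lipschitz constant is at most $J\omega^2\rho/(Cn)$.

To bound its mean, let $V=\clip(WP)+W'P^\perp$. The coordinates of $Vx$ are independent, with mean vector $VPx$. Thus $\E_{W'}(Vx)^S=(VPx)^S$, and so $\E_{W'}H_V^{(1)}=0$. We have $V=\bar W'$ unless $\|W'\|>3$, and both matrices have norm at most $3+\|W'\|$. Therefore $\|\E_{W'}H^{(1)}_{\bar W'}\|_\HS\le\delta_d$, and $\E_{W'}\tr Q\le\sqrt\omega\,\delta_d$ for every $W$.

By (G2), $\log\E e^{tg^\top Qg}\le t\sqrt\omega\,\delta_d+(2+J\rho/2)\omega^2n$. Lemma~\ref{lem:rep} and Jensen's inequality now give
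\begin{equation}
\mn{\E[F_1\mid\D_n,M]}^2\le\sqrt\omega\,\delta_d+\frac{\gamma+(2+J\rho/2)\omega^2}{\sqrt C}.
\label{eq:F1}
\end{equation}

\paragraph{Step 4: the remaining degrees.}
If $B=\infty$, then $H^{(2)}=0$, and we set $F_2=0$. Otherwise take $g'$ from Lemma~\ref{lem:dec} with $L_0=\{0\}$. For fixed $x$, the variables $(Wx)^S$ are orthogonal and independent of $(g,g')$. Each remaining degree $j$ satisfies $d^j>CB$, and $e^{-|x|^2}|x|^{2j}\le j!$. Hence
\begin{equation}
\mn{H_W^{(2)}(g-g')}^2\le\sum_{|S|\le J,\ |S|\notin\J}\frac{J!}{d^{|S|}}\,\E(g_S-g'_S)^2\le\frac{4\,J!}C .
\label{eq:swap}
\end{equation}
Apply Lemma~\ref{lem:rep} with $A=(M,W)$, $X=g'$, $Y=\D_n$ and $F_2=H^{(2)}_{\bar W}g'$. Again $X$ is independent of $A$, and the information term is at most $\gamma n$. The inner product is $X^\top QX'$, where $Q=(H^{(2)}_{\bar W})^*H^{(2)}_{\bar W}$ satisfies \eqref{eq:Q}. As a quadratic form in $(X,X')$, it has trace zero. So (G3) gives
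\begin{equation}
\mn{\E[F_2\mid\D_n,M]}^2\le(\gamma+2\omega^2)/\sqrt C .
\label{eq:F2}
\end{equation}

\paragraph{Step 5: conclusion.}
Both $g$ and $g'$ are standard normal and independent of $W$. So \eqref{eq:delta} and \eqref{eq:swap} give
\[
\mn{\Pi h-F_1-F_2}\le2\delta_d+2\sqrt{J!/C}.
\]
Together with \eqref{eq:F1} and \eqref{eq:F2}, this shows that the last norm in \eqref{eq:reduce} is at most $\eta$ once $C$ and $d$ exceed a number depending only on $\rho,\sigma,\eta$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Use Appendix~\ref{app:decomp} with $(n',B')=(n/C,B/C)$. We build a finite class of predictors and minimize the empirical loss over it. As in \cite{Baxter00}, the shared parameters are paid for only once.

\paragraph{Quantizing the shared component.}
Let $\tau=\eta/(J+1)$. Choose an odd step function $\mathrm q$ with finitely many steps such that $|\mathrm q(x)|\le|x|$ and $\E(\xi-\mathrm q(\xi))^2\le\tau^2$ for $\xi\sim\mathcal N(0,1)$. Write $P=UU^\top$, where $U$ has $r$ orthonormal columns. Then $WP=GU^\top/\sqrt d$ for a standard normal $d\times r$ matrix $G$. Define
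\[
F_{\beta,\Gamma}(x)=e^{-|x|^2/2}\sum_{|S|\in\J}\beta_S\big(\Gamma U^\top x/\sqrt d\big)^S,
\]
so that $f_{\rm sh}=F_{g,G}$. Apply $\mathrm q$ entrywise to $g$ and $G$.

The terms of $F_{g,G}(x)-F_{\mathrm q(g),\mathrm q(G)}(x)$ for different $S$ are orthogonal, because the pairs $(g_S,\mathrm q(g_S))$ are independent and centered. A term with $|S|=j$ is a difference of two products of $j+1$ independent factors. Replacing one factor at a time bounds its root mean square by $(j+1)\tau e^{-|x|^2/2}(|x|^2/d)^{j/2}$. Summing the squares gives
\begin{equation}
\mn{f_{\rm sh}-F_{\mathrm q(g),\mathrm q(G)}}\le(J+1)\tau=\eta .
\label{eq:quant}
\end{equation}

\paragraph{The finite class.}
Let $[\,\cdot\,]_K$ denote truncation to $[-K,K]$. Each response has law $\mathcal N(0,1+\sigma^2)$, so we can choose $K=K(\sigma,\eta)\ge1$ with $\E(y-[y]_K)^2\le\eta^2$. Put $\bar f(x)=\E_\xi[f(x)+\sigma\xi]_K$. Then $|\bar f|\le K$, and $\mn{f-\bar f}\le\eta$ by Jensen's inequality.

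The range of $I-\Pi$ has dimension at most $n/C$. Let $\mathcal M$ be an $\eta$-net of its ball of radius $2K/\eta$, with $|\mathcal M|\le(1+4K/\eta^2)^{n/C}$. The candidate predictors are $[F_{\beta,\Gamma}+e]_K$, where $e\in\mathcal M$ and the entries of $\beta$ and $\Gamma$ lie in the range of $\mathrm q$.

Let $f^*$ be the candidate with $\beta=\mathrm q(g)$, $\Gamma=\mathrm q(G)$ and $e$ nearest to $(I-\Pi)h$. By Markov's inequality, $(I-\Pi)h$ lies outside the ball with probability at most $\eta^2/(4K^2)$. On that event, $\|f^*-\bar f\|\le2K$. Off that event, truncation cannot increase the distance to $\bar f$, so
\[
\|f^*-\bar f\|\le\|\Pi h\|+\eta+\|f_{\rm sh}-F_{\mathrm q(g),\mathrm q(G)}\|+\|f^\circ-f\|+\|f-\bar f\| .
\]
By \eqref{eq:approx}, \eqref{eq:private} and \eqref{eq:quant},
\begin{equation}
\mn{f^*-\bar f}\le\sqrt\Lambda+5\eta .
\label{eq:comp}
\end{equation}
The vector $\beta$ has $N=\sum_{j\in\J}\binom dj\le2B/C$ entries, and $\Gamma$ has $dr\le n/C$ entries. Let $C_1=C_1(\rho,\sigma,\eta)$ bound both $\log(1+4K/\eta^2)$ and the logarithm of the number of values of $\mathrm q$.

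\paragraph{Case (c).}
Choose one $\beta$, and one pair $(\Gamma_i,e_i)$ for each agent, to minimize the average squared loss against the $sn$ truncated responses. Call the resulting predictors $\hat f_i$. The logarithm of the number of choices is at most $C_1(N+2sn/C)\le4C_1sn/C$.

Condition on $u$ and all the matrices. For a fixed choice of predictors $F_1,\ldots,F_s$, the $sn$ losses are independent and lie in $[0,4K^2]$. Their average has mean $s^{-1}\sum_i\|F_i-\bar f_i\|^2$, plus a term that does not depend on the choice. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected maximum of the mean loss minus the empirical loss is at most $4K^2\sqrt{2C_1/C}$. For large $C$ this is at most $\eta^2$.

The choice $(f_i^*)_{i\le s}$ is fixed under the conditioning, so its empirical loss is unbiased. Comparing the minimizer with it and using \eqref{eq:comp} gives
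\[
\frac1s\sum_i\mn{\hat f_i-\bar f_i}^2\le(\sqrt\Lambda+5\eta)^2+\eta^2 .
\]
Hence $s^{-1}\sum_i\mn{\hat f_i-f_i}^2\le(\sqrt\Lambda+7\eta)^2$. All agents have the same Bayes error by symmetry, so this also bounds $\Err(n;M)$.

\paragraph{Case (a).}
Send $(\mathrm q(g_S))_{|S|\in\J}$. This takes a bounded number of bits for each of the $N\le2B/C$ entries, and so at most $B$ bits for large $C$. The agent fixes $\beta$ to this value and minimizes over $(\Gamma,e)$ on its own data. The logarithm of the number of choices is at most $2C_1n/C$, so the argument of case (c) applies with $s=1$.

\paragraph{Case (b).}
Take $Z=\{\delta\mathbf 1_S:|S|\in\J\}$, which has $N\le B$ points. The function $u_+(z)=e^{|z|^2/2}u(z)$ is almost surely entire, and $\J$ is an initial segment of the nonnegative integers. So the agent can compute the finite differences
\[
\delta^{-|S|}\sum_{T\subseteq S}(-1)^{|S\setminus T|}u_+(\delta\mathbf 1_T),\qquad|S|\in\J,
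\]
which converge almost surely to $g_S$ as $\delta\to0$. Almost surely, $\mathrm q$ is locally constant at every $g_S$. For a small deterministic $\delta$, the agent therefore recovers the message of case (a) except with probability $\eta^2/(4K^2)$. This adds at most $\eta$ to its root mean squared error.

In all three cases, $\Err(n;M)\le(\sqrt\Lambda+8\eta)^2\le\Lambda+80\eta$. Taking $\eta\le\epsilon/80$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor:window}}
\label{app:window}
For a positive semidefinite trace-class operator $A$, let $\operatorname{tail}_p(A)=\sum_{i>p}\lambda_i(A)$. This is the least trace of $A$ on a subspace of codimension at most $p$. So for positive semidefinite $A_1,A_2,A_3$ with $\operatorname{rank}A_2\le q$,
\begin{equation}
\operatorname{tail}_{p+q}(A_1+A_2+A_3)\le\operatorname{tail}_p(A_1)+\tr A_3 .
\label{eq:tail}
\end{equation}
Let $C_0$ be an integer for which Theorems~\ref{thm:lower} and~\ref{thm:upper} hold with error $\epsilon/3$. Choose $J$ with $\sum_{j>J}\pi_\rho(j)\le\epsilon/3$. Write
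\[
k=k_{C_0n,C_0B}+\sum_{d^j\le C_0B}\kappa_j^P,
\]
where $P$ has rank $r\le C_0\min\{d,n/d\}$. By the definition of $a^*$, every $j\le a^*$ satisfies $\min\{d,n/d\}^j\le n$. Since $\kappa_j^P$ has rank at most $r^j$, the terms with $j\le\min\{a^*,J\}$ have total rank at most $(J+1)C_0^Jn$.

Set $C=C_0(C_0+(J+1)C_0^J)$, and let $\Omega$ be the sum in the statement of the corollary. Since $\tr\kappa_j^P\le\tr\kappa_j$, the remaining terms have total trace at most $\Omega+\epsilon/3$. Now apply Theorem~\ref{thm:upper}(a) with the empty message, then \eqref{eq:tail}, then Theorem~\ref{thm:lower}:
\[
\Err(Cn)\le\Lambda(Cn/C_0,0)+\epsilon/3\le\Lambda(C_0n,C_0B)+\Omega+2\epsilon/3\le\Err(n;M)+\Omega+\epsilon .
\]
This is the claim. \qed

\section{Proof of Corollary~\ref{cor:sphere}}
\label{app:sphere}
Put $q=\lceil d^c\rceil$ and let $p=\Theta(d^a)$. We first show that, for any fixed set $\mathcal I$ of degrees,
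\begin{equation}
\operatorname{tail}_p\Big(\sum_{j\in\mathcal I}\kappa_j\Big)\to\sum_{j\in\mathcal I,\ j>a/c}\pi_\rho(j).
\label{eq:stair}
\end{equation}
The degrees below $a/c$ have total rank at most $\sum_{j<a/c}q^j=o(p)$, which gives the upper bound. For $j>a/c$ and $\theta$ uniform on the unit sphere of $\R^q$,
\[
\|\kappa_j\|_\HS^2=\pi_\rho(j)^2\,\E\theta_1^{2j}\le(2j-1)!!\,q^{-j}=o(1/p).
\]
Apply $\operatorname{tail}_p(A)\ge\tr A-\sqrt p\,\|A\|_\HS$ to $A=\sum_{j\in\mathcal I,\ a/c<j\le J}\kappa_j$. Monotonicity of the tail and the limit $J\to\infty$ give the lower bound.

Now let $n'$ and $B'$ be fixed positive multiples of $n$ and $d^b$. If $a>1+c$, then $r\ge q$ for large $d$, so $Px=x$ almost surely. Since $b$ is not an integer, $k_{n',B'}=\sum_{j>b}\kappa_j$ for large $d$. If $a<1+c$, then $r=o(q)$, and
\[
\sum_{j\ge1}\tr\kappa_j^P=e^{-\rho}\,\E\big[e^{|Px|^2}-1\big]\le\E|Px|^2=\rho r/q\to0 .
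\]
In this case $k_{n',B'}$ differs from $\sum_{j\ge1}\kappa_j$ by $o(1)$ in trace norm.

By \eqref{eq:stair}, both $\Lambda(n',0)$ and $\Lambda(n',B')$ have the stated limits, whatever the fixed multiples are. Theorems~\ref{thm:lower} and~\ref{thm:upper} transfer these limits to $\Err$ and $\Err^*$, since $\epsilon$ is arbitrary.

For the last claim, take $\epsilon=\pi_\rho(3)/4$, the corresponding constant $C$, and $B=Cd^3$. Let $M$ be the message of Theorem~\ref{thm:upper}(a) for sample size $\lceil n/2\rceil$. Here $P=I$ for large $d$, so the private kernel is $\sum_{j>3}\kappa_j$. Bayes errors decrease with the sample size. Hence, for $n/2\le i<n$,
\[
\Err(i;M)\le\sum_{j>3}\pi_\rho(j)+\epsilon,\qquad\Err(i)\ge\Err(n)\ge\sum_{j>2}\pi_\rho(j)-o(1).
\]
The gain is thus at least $\pi_\rho(3)/2$ for these $i$ when $d$ is large, and it is nonnegative for all other $i$. Averaging proves the claim. \qed

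\end{document}
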